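\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\pbar}{\overline{p}}

\begin{document}
\title{On a Drift Identity for a Quantum Entanglement Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a quantum switch that delivers $n$-partite entanglement to $k\geq n\geq 2$ users. The switch has infinite buffers, suffers no decoherence, and measures as soon as $n$ links are ready. For identical Poisson links, it is known to be stable exactly when $k>n$, and its capacity and expected number of stored qubits are known in closed form. We give a short, self-contained proof of these results, with no moment assumptions. It uses one quadratic function that measurements leave unchanged, and whose drift is therefore given by the same affine formula in every state. The same function yields the stability region for Poisson links of unequal rates, and shows that under stability the number of stored qubits has a finite exponential moment. We also give a short derivation of the known solution of the slotted bipartite model with $k\geq 3$ identical links.
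\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{hared} entanglement allows distant parties to agree on secret keys and to carry out sensing and computing tasks together. A basic device for supplying it is a switch joined to each of $k$ users by a separate link. The links produce Bell pairs at random times, and the switch stores its half of each pair. Once it holds qubits from $n$ different links, it measures them jointly, which entangles the $n$ users concerned with probability $q$. A designer needs to know whether the stored qubits accumulate, how many end-to-end states are delivered per unit time (the capacity $C$), and how many qubits are in memory on average.

Vardoyan, Guha, Nain, and Towsley \cite[Proposition~1]{VGNT} showed that for identical Poisson links of rate $\mu$, infinite buffers, and no decoherence, the capacity and the mean memory occupancy are
\begin{align*}
\frac{q\mu k}{n}\qquad\text{and}\qquad\frac{(n-1)k}{2(k-n)}.
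\end{align*}
They assumed stability and the finiteness of certain moments, and conjectured that the system is stable for $k>n$. The conjecture was proved, and the moment assumptions were removed, by a much longer argument in \cite{NVGT}.

Our main contribution is a short proof of this result in its unconditional form (Proposition~\ref{prop:main}). Earlier proofs separate the states in which a measurement can occur from those in which it cannot. We track a quantity that is unaffected by measurements, namely the sum of the squared differences between the $n$ longest queues. The distinction then disappears, and one drift computation gives both stability and the mean occupancy.

The computation has two further consequences for the same idealized switch. With Poisson links of unequal rates, it is stable exactly when every link supplies less than a fraction $1/n$ of the total rate (Proposition~\ref{prop:het}). When it is stable, its occupancy has a finite exponential moment (Proposition~\ref{prop:exp}). Separately, we shorten the longest derivation of \cite{VGNT}, which concerns a slotted bipartite switch with identical links (Proposition~\ref{prop:dtmc}). None of these three results is needed for Proposition~\ref{prop:main}.

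Section~\ref{sec:background} reviews the earlier proofs. Section~\ref{sec:model} describes the model and our tools. Section~\ref{sec:ctmc} contains the main proof and states its extensions, Section~\ref{sec:dtmc} treats the slotted model, and Section~\ref{sec:concl} concludes. The appendices prove Propositions~\ref{prop:het}--\ref{prop:dtmc}.

\section{Background}
\label{sec:background}
In \cite{VGNT}, Vardoyan \emph{et al.} set to zero the stationary drifts of three functions: the total queue length, its square, and the sum of the squared queue lengths. The first gives the capacity. The other two give a pair of linear equations for the contributions of the interior and of the boundary of the state space to the mean occupancy. For $n=3$, they obtain stability from Malyshev's criterion for random walks in the quarter plane.

In \cite{NVGT}, Nain \emph{et al.} prove stability for all $k>n\geq 3$. Theirs is the only earlier proof of the unconditional result that we know of. They report that the boundary states prevented a direct use of Foster's criterion \cite{Foster}. They therefore observe the chain only in the interior, compute its re-entry probabilities by counting lattice paths, and apply the criterion to this embedded chain. A separate argument shows that the mean occupancy is finite, and truncated versions of the two quadratics give its value. They leave the finiteness of the second moment as a conjecture, which Proposition~\ref{prop:exp} confirms. For $n=3$, the variance is computed in \cite{NVGT3} by solving a boundary value problem.

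In \cite{RM}, Rahme and Moyal study stochastic matching on hypergraphs. In their language, the switch is greedy matching on the complete $n$-uniform hypergraph. They show that the rate condition of Proposition~\ref{prop:het} is necessary, and that it is sufficient for $n=3$. The case $n=2$ is treated in \cite{VGNT}. In \cite{Mathieu}, Mathieu shows for all $n$ that the condition characterizes stabilizability when the switch is allowed to postpone measurements. He reports that the greedy version, conjectured in Rahme's thesis \cite{Rahme}, remains open in general. Proposition~\ref{prop:het} concerns the greedy rule.

Our general techniques are classical. Obtaining a mean from the stationary drift of a square goes back at least to Kingman \cite{Kingman}, and the distance from the queue vector to the diagonal is a familiar Lyapunov function in load balancing \cite{ES}. Our function is a linear combination of the two quadratics of \cite{VGNT}, and our capacity argument is the same flow balance as theirs. What we add is the observation that this particular combination is invariant under measurements, so that its drift has no boundary term.

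\section{Model and Objectives}
\label{sec:model}
Fix integers $2\leq n\leq k$. Link $l$ generates entanglements according to a Poisson process of rate $\mu_l>0$, independently of the other links, and $\gamma\coloneqq\sum_l\mu_l$. Buffers are infinite and stored qubits do not decohere. Whenever $n$ links have stored qubits, the switch immediately measures one qubit from each. The measurement succeeds with probability $q$ and consumes the $n$ qubits in either case. Thus at most $n-1$ queues are nonempty between arrivals.

The queue lengths form a continuous-time Markov chain (CTMC) that jumps at rate $\gamma$ from every state. It has the same stationary distributions as the discrete-time Markov chain (DTMC) observed at the jumps, so we work with the latter. We call a chain \emph{stable} if it is positive recurrent. In that case, $\pi$ is its stationary distribution, $\vect{Q}$ has law $\pi$, and $C$ is the stationary rate of successful measurements. We write $|\vect{i}|$ for the sum of the entries of a vector $\vect{i}$, $\vect{e}_l$ for the $l$th unit vector, and $\vect{1}$ for the all-ones vector. Our objectives are the stability condition, $C$, and $E[|\vect{Q}|]$.

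We rely on the basic theory of irreducible DTMCs on a countable set \cite[Theorems~1.7.7 and~1.10.2]{Norris}. Such a chain $(\vect{Q}_t)$ is stable if and only if it has a stationary distribution, which is then unique and strictly positive. Moreover, for every state $\vect{i}$, as $T\to\infty$,
\begin{align}
\nu_T(\vect{i})\coloneqq\frac1T\sum_{t=0}^{T-1}P(\vect{Q}_t=\vect{i})\to
\begin{cases}\pi(\vect{i}),&\text{if stable},\\ 0,&\text{otherwise}.\end{cases}
\label{eq:cesaro}
\end{align}
We also use the following standard fact (see, \emph{e.g.}, \cite{BB}), in which $Y$ itself need not be integrable.

\begin{lemma}
\label{lem:zero}
If $Y$ and $Y'$ take values in $[0,\infty)$, have the same law, and satisfy $E[|Y'-Y|]<\infty$, then $E[Y'-Y]=0$.
\end{lemma}
\begin{proof}
The difference $\min(Y',M)-\min(Y,M)$ has mean zero and absolute value at most $|Y'-Y|$. Let $M\to\infty$ and use dominated convergence.
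\end{proof}

\section{CTMC for $n$-Partite Entanglements}
\label{sec:ctmc}
\subsection{The Homogeneous Case}
\label{sec:hom}
Let $\mu_l=\mu$ for all $l$. The identities of the links are then irrelevant, and we use the chain $X=(\vect{Q}_t)_{t\geq0}$ of \cite{VGNT}, whose states $\vect{i}\in\{0,1,\dots\}^{n-1}$ list the lengths of the $n-1$ possibly nonempty queues. If $\vect{i}$ has $j$ zero entries, its transitions are
\begin{align*}
\vect{i}\to\begin{cases}
\vect{i}+\vect{e}_l,&\text{with prob. }\frac1k,\text{ if }i_l>0,\\
\vect{i}+\vect{e}_l,&\text{with prob. }\frac{k-n+1+j}{kj},\text{ if }i_l=0,\\
\vect{i}-\vect{1},&\text{with prob. }\frac{k-n+1}{k},\text{ if }j=0.
\end{cases}
\end{align*}
The last transition is a measurement. Hence, if $S_0$ is the set of states with no zero entry, $C=q\mu(k-n+1)\pi(S_0)$. The chain is irreducible: it can climb from $\vect{0}$ to any state, and from any state to a multiple of $\vect{1}$, from which it can descend to $\vect{0}$.\footnote{It has period $n$, as $|\vect{Q}_t|$ increases by one modulo $n$ at each step. This is why we use time averages in Eq.~(\ref{eq:cesaro}).}

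\begin{prop}
\label{prop:main}
Let $2\leq n\leq k$. The chain $X$ is stable if and only if $k>n$, and in that case
\begin{align*}
C=\frac{q\mu k}{n},\qquad E[|\vect{Q}|]=\frac{(n-1)k}{2(k-n)}.
\end{align*}
\end{prop}

\begin{proof}
\emph{1) The drift identity.} Append to each state an $n$th entry $i_n=0$, and define
\begin{align}
V(\vect{i})\coloneqq\sum_{1\leq l<m\leq n}(i_l-i_m)^2=n\sum_{l}i_l^2-|\vect{i}|^2.
\label{eq:V}
\end{align}
Since $V$ depends only on differences, lowering the first $n-1$ entries by one has the same effect on $V$ as raising the $n$th entry by one. So \emph{every} transition acts on $V$ as the raising of a single random entry $L\in\{1,\dots,n\}$. By the second form in Eq.~(\ref{eq:V}), it changes $V$ by
\begin{align}
\Delta V=n(2i_L+1)-(2|\vect{i}|+1).
\label{eq:inc}
\end{align}
Each nonzero entry is raised with probability $1/k$, so $i_L$ has mean $|\vect{i}|/k$. Therefore, in every state $\vect{i}$,
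\begin{align}
E[\Delta V\mid\vect{Q}_t=\vect{i}]=n-1-c|\vect{i}|,\quad c\coloneqq\frac{2(k-n)}{k}.
\label{eq:drift}
\end{align}

\emph{2) Stability.} Let $k>n$, so that $c>0$, and start from $\vect{Q}_0=\vect{0}$. Each $\vect{Q}_t$ takes finitely many values, and summing Eq.~(\ref{eq:drift}) over time gives
\begin{align*}
0\leq\frac{E[V(\vect{Q}_T)]}{T}=n-1-c\sum_{\vect{i}}\nu_T(\vect{i})|\vect{i}|.
\end{align*}
By Markov's inequality, every $\nu_T$ gives mass at least $1/2$ to the finite set $\{\vect{i}:c|\vect{i}|\leq2(n-1)\}$. So $X$ is stable by Eq.~(\ref{eq:cesaro}), and $E[|\vect{Q}|]\leq(n-1)/c$ by Fatou's lemma.

\emph{3) Qubits in memory.} Still with $k>n$, run $X$ in steady state. By Eq.~(\ref{eq:inc}), $|\Delta V|\leq2n|\vect{Q}_t|+n$, which is integrable by Step~2. Lemma~\ref{lem:zero} gives $E[\Delta V]=0$, so $E[|\vect{Q}|]=(n-1)/c$ by Eq.~(\ref{eq:drift}).

\emph{4) Capacity, and the case $k=n$.} Suppose that $k\geq n$ and that $X$ is stable and in steady state. Each step adds one qubit, and removes $n$ if a measurement occurs. By Lemma~\ref{lem:zero} applied to $|\vect{Q}_t|$, a measurement occurs with probability $1/n$:
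\begin{align*}
\frac{k-n+1}{k}\,\pi(S_0)=\frac1n.
\end{align*}
Hence $C=q\mu k/n$. If $k=n$, this equation reads $\pi(S_0)=1$, contradicting $\pi(\vect{0})>0$.
\end{proof}

Eq.~(\ref{eq:drift}) explains the formula for the occupancy. The randomness of the arrivals increases the imbalance $V$ by $n-1$ per step. When $k>n$, arrivals favor the empty entries, and this decreases the imbalance by $c$ per stored qubit. The two effects cancel at occupancy $(n-1)/c$. The identity also shows that Foster's criterion does apply directly to $X$.

\subsection{The Heterogeneous Case}
With unequal rates we must record which links hold qubits. Let $Z$ be the DTMC whose states are the vectors in $\{0,1,\dots\}^k$ with at most $n-1$ nonzero entries. At each step, one entry is raised by one, entry $l$ being chosen with probability $\mu_l/\gamma$. If $n$ entries are then nonzero, each of them is lowered by one.

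\begin{prop}
\label{prop:het}
Let $2\leq n\leq k$. The chain $Z$ is stable if and only if $\mu_l<\gamma/n$ for all $l$. In that case $C=q\gamma/n$ and
\begin{align}
\sum_{l=1}^k(\gamma-n\mu_l)E[Q_l]=\frac{(n-1)\gamma}{2},
\label{eq:het}
\end{align}
where $Q_l$ is the stationary number of qubits stored for link $l$.
\end{prop}

The proof, in Appendix~\ref{app:het}, follows the same four steps. In general, Eq.~(\ref{eq:het}) determines a weighted sum of the mean queue lengths rather than their total. For equal rates it reduces to the formula in Proposition~\ref{prop:main}.

\subsection{Higher Moments}
Although we did not need it, the assumption $E[|\vect{Q}|^2]<\infty$ of \cite{VGNT} always holds under stability.

\begin{prop}
\label{prop:exp}
For either of the chains $X$ and $Z$, stability implies that $E[e^{s|\vect{Q}|}]<\infty$ for some $s>0$.
\end{prop}

The proof is in Appendix~\ref{app:exp}. In practical terms, the stationary probability that more than $m$ memories are in use decays exponentially in $m$.

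\section{DTMC for Bipartite Entanglements}
\label{sec:dtmc}
\subsection{Model Description}
In the slotted model of \cite{VGNT}, $n=2$, buffers are infinite, and there is no decoherence. In each slot, each link independently generates an entanglement with probability $p$; we write $\pbar=1-p$. The switch then forms as many pairs as it can, so at most one link retains qubits. Mark that link, or any link if the memory is empty.

Let $Q$ be the number of stored qubits at the start of a slot. Let $a$ and $b$ be the numbers of successes during the slot on the marked link and on the other links. They are Bernoulli$(p)$ and Binomial$(k-1,p)$, independent of each other and of $Q$. With $\xi\coloneqq a-b\leq1$, the next state is
\begin{align}
Q'=\begin{cases}Q+\xi,&\text{if }Q+\xi\geq0,\\ (Q+\xi)\bmod2,&\text{otherwise},\end{cases}
\label{eq:slot}
\end{align}
because surplus qubits on unmarked links are paired with one another. This recursion encodes the transition matrix of \cite{VGNT}.

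\subsection{Analysis}
Define $G(z)\coloneqq E[z^{1-\xi}]=(p+\pbar z)(\pbar+pz)^{k-1}$. The following result is from \cite{VGNT}; see also \cite{VGNTexact}.

\begin{prop}
\label{prop:dtmc}
Let $k\geq3$ and $0<p<1$. The equation $G(\beta)=\beta$ has a unique solution in $(0,1)$, and the chain in Eq.~(\ref{eq:slot}) is stable, with stationary distribution
\begin{align}
\pi_0=\frac{1-\beta}{2},\qquad\pi_j=\frac{1-\beta^2}{2}\beta^{j-1},\quad j\geq1.
\label{eq:pi}
\end{align}
The capacity per slot is $qkp/2$, and $E[Q]=\frac{1+\beta}{2(1-\beta)}$.
\end{prop}

Appendix~\ref{app:dtmc} gives the proof. We take the geometric form from \cite{VGNT}, but avoid the binomial sums evaluated there. Parity settles the balance equations at states $0$ and $1$, and conservation of qubits gives the capacity.

\section{Conclusion}
\label{sec:concl}
For a switch with identical Poisson links, infinite buffers, and no decoherence, the stability condition, capacity, and mean occupancy follow from one drift identity and a count of qubits. The identity extends to unequal rates and controls the tail of the occupancy. It depends on the fact that a measurement takes one qubit from every nonempty queue. Finite buffers, decoherence, and restrictions on which groups of users may be served would all alter the drift, and are not treated here.

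\appendices
\section{CTMC Derivations for $n$-Partite Entanglements}
\subsection{Heterogeneous Links}
\label{app:het}
We prove Proposition~\ref{prop:het}. First, $Z$ is irreducible. It can climb from $\vect{0}$ to any state $\vect{i}$. Conversely, choose a set $J$ of $n$ links containing the support of $\vect{i}$, and give each $l\in J$ exactly $\max_m i_m-i_l$ arrivals. Every measurement along the way uses the links in $J$. So the entries in $J$ end up equal, and hence all zero.

Let $V(\vect{i})=n\sum_{l=1}^k i_l^2-|\vect{i}|^2$. For a vector supported in a set $J$ of $n$ links, this is the sum of the squared differences between the entries in $J$. Thus $V$ is nonnegative on the state space and is unchanged by a measurement. Eq.~(\ref{eq:inc}) therefore holds, with $L$ the link of the arrival, and
\begin{align}
E[\Delta V\mid\vect{Q}_t=\vect{i}]=n-1-2\sum_{l=1}^k\Bigl(1-\frac{n\mu_l}{\gamma}\Bigr)i_l.
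\label{eq:hetdrift}
\end{align}
If all $\mu_l<\gamma/n$, the right side is at most $n-1-c|\vect{i}|$, where now $c\coloneqq2(1-n\max_l\mu_l/\gamma)>0$. This upper bound suffices for Step~2 of Section~\ref{sec:hom}, so $Z$ is stable and $E[|\vect{Q}|]<\infty$. As in Step~3, $E[\Delta V]=0$ in steady state, and Eq.~(\ref{eq:hetdrift}) gives Eq.~(\ref{eq:het}).

Conversely, let $Z$ be stable and in steady state. As in Step~4, a measurement occurs with probability $1/n$ per step, so $C=q\gamma/n$. Lemma~\ref{lem:zero} applied to the $l$th entry gives
\begin{align*}
\frac{\mu_l}{\gamma}=P(\text{a measurement occurs and uses link }l)\leq\frac1n.
\end{align*}
If $k=n$, then in any state at most one link can trigger a measurement. The conditional probability of a measurement is then at most $1/n$ in every state, and is zero in state $\vect{0}$, so it cannot average to $1/n$. Hence $k>n$. Since $\pi$ is strictly positive, a measurement that avoids link $l$ then has positive probability, and the inequality above is strict.\qed

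\subsection{Exponential Moment}
\label{app:exp}
We prove Proposition~\ref{prop:exp} by Hajek's method \cite{Hajek}. By Propositions~\ref{prop:main} and~\ref{prop:het} and Eqs.~(\ref{eq:drift}) and~(\ref{eq:hetdrift}), stability implies that the drift of $V$ is at most $n-1-c|\vect{i}|$ for some $c>0$. Put $W=\sqrt V$ and $d=\sqrt{n-1}$. A state has at most $n-1$ nonzero entries, so $|\vect{i}|^2/(n-1)\leq\sum_l i_l^2\leq|\vect{i}|^2$, and thus
\begin{align}
|\vect{i}|/d\leq W(\vect{i})\leq d|\vect{i}|.
\label{eq:W}
\end{align}
Now $W$ is the Euclidean norm of the vector of pairwise differences of any $n$ entries that include all the nonzero ones. Raising one of these entries changes $n-1$ differences by $\pm1$, and a measurement changes none. Hence $|\Delta W|\leq d$.

Outside the finite set $F\coloneqq\{\vect{i}:c|\vect{i}|\leq2(n-1)\}$, concavity of the square root and Eq.~(\ref{eq:W}) give
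\begin{align*}
E[\Delta W\mid\vect{Q}_t=\vect{i}]\leq\frac{n-1-c|\vect{i}|}{2W(\vect{i})}\leq-\frac{c}{4d}.
\end{align*}
Choose $\theta\in(0,1/d]$ so small that $\rho\coloneqq1-\theta c/(4d)+\theta^2d^2$ lies in $(0,1)$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$, we have $E[e^{\theta\Delta W}\mid\vect{Q}_t=\vect{i}]\leq\rho$ for $\vect{i}\notin F$. Starting from $\vect{0}$, it follows that
\begin{align*}
E[e^{\theta W(\vect{Q}_{t+1})}]\leq\rho E[e^{\theta W(\vect{Q}_t)}]+\max_{\vect{i}\in F}e^{\theta(W(\vect{i})+d)},
\end{align*}
so these expectations are bounded in $t$. Eq.~(\ref{eq:cesaro}) and Fatou's lemma give $E[e^{\theta W(\vect{Q})}]<\infty$. By Eq.~(\ref{eq:W}), we may take $s=\theta/d$.\qed

\section{DTMC Derivations}
\label{app:dtmc}
We prove Proposition~\ref{prop:dtmc}. The function $G$ is strictly convex on $[0,1]$, with $G(0)>0$, $G(1)=1$, and $G'(1)=1+(k-2)p>1$. It therefore has exactly one fixed point $\beta$ in $(0,1)$. Eq.~(\ref{eq:pi}) defines a probability distribution that gives mass $1/2$ to the odd integers. Let $Q$ have this distribution.

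For $j\geq2$, Eq.~(\ref{eq:slot}) shows that $Q'=j$ exactly when $Q=j-\xi$. Since $j-\xi\geq1$,
\begin{align*}
P(Q'=j)=E[\pi_1\beta^{j-\xi-1}]=\pi_1\beta^{j-2}G(\beta)=\pi_j.
\end{align*}
Next, $Q'\equiv Q+\xi\pmod2$, and the parity of $Q$ is uniform and independent of $\xi$. So the parity of $Q'$ is uniform as well. The laws of $Q$ and $Q'$ thus agree at every $j\geq2$ and give equal mass to each parity class, which forces them to agree at $0$ and $1$. Hence $\pi$ is stationary. The chain is irreducible, since $\xi$ takes both values $\pm1$ with positive probability, and so it is stable.

The mean is $E[Q]=\pi_1/(1-\beta)^2=(1+\beta)/(2(1-\beta))$. Finally, if $N$ measurements occur in the slot, then $Q'=Q+a+b-2N$. Taking expectations gives $2E[N]=kp$, so the capacity per slot is $qE[N]=qkp/2$.\qed

\end{document}
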